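\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Call}{\mathcal{C}_{\rm all}}
\newcommand{\Cdec}{\mathcal{C}_{\rm dec}}
\newcommand{\Cmix}{\mathcal{C}_{\rm mix}}
\newcommand{\Tcur}{\operatorname{T_{cur}}}
\newcommand{\Tmom}{\operatorname{T_{mom}}}

\title{Early Detection of a Side Effect under Informative Delays:\\
How Far Can Curtailment Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A vaccine can be monitored by raising an alarm once more than $k$ members of a cohort of $N$ have reported a side effect. Wang and Boukai showed that this curtailed binomial test saves, in the limit, a fraction $1-\theta_0/\theta$ of the observations when the risk $\theta$ exceeds the tolerable risk $\theta_0$. Faster tests exist when outcomes arrive in random order. The curtailed test, however, keeps its error probabilities even when the time of a report depends on the outcome. We ask how much faster a test can be if it must do the same, up to a tolerance $\eps\to0$. We work with their sequence of designs, in which $N\to\infty$, and with a fixed $\theta>\theta_0$.

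If the delay distributions are arbitrary, or are only known to have non-increasing densities, the saving $1-\theta_0/\theta$ cannot be improved. Suppose instead that they are known to be mixtures of exponentials and that the report times are observed. If the true reporting rates have all moments finite and $\log(1/\eps)=O(\log N)$, the least Average Sample Number either has order $N^{1-1/n}\log^{1/n}(1/\eps)$ for an odd $n\ge3$, or equals $N^{1-o(1)}$. We identify the case by comparing $1-\theta_0/\theta$ with the Christoffel function of the rate distribution. When $n$ is finite we also find the sharp constant, except at countably many $\theta$. A single test attains all these bounds and controls its errors in finite samples.
\end{abstract}

\section{Introduction}\label{s1}

In a vaccination campaign, safety data accumulate as people come for their doses and as they answer follow-up inquiries. The order of these records is seldom random. Frail people may come first, and a person who had a reaction may answer sooner than one who did not. A monitoring rule should detect a harmful vaccine early, without mistaking prompt reporting for harm.

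Let $\theta$ be the probability of a side effect, and consider the hypotheses
\begin{equation}\label{hyp}
H_0:\theta\le\theta_0\qquad\text{against}\qquad H_1:\theta>\theta_0 .
\end{equation}
\citet{WB} start from the fixed-sample binomial test with $N$ observations and critical value $k$, and stop it at the $(k+1)$st side effect. The power function is unchanged; see \citet{EG} for the general theory of such curtailment. Theorem 3 of \citet{WB} states that, for i.i.d.\ outcomes, the relative saving in the Average Sample Number (ASN) tends to $(1-\theta_0/\theta)^+$.

There are many ways to stop sooner with i.i.d.\ outcomes. They include likelihood ratio tests \citep{Wald,Kull}, stochastic curtailment \citep{LSH}, and the recent constructions of \citet{KvM} and \citet{Baas}. When calibrated for the i.i.d.\ model, such rules treat the early records as representative. But if $\theta=\theta_0$ and affected people report at twice the rate of the others, the early records show a frequency near $2\theta_0/(1+\theta_0)$. The decision of the curtailed test does not depend on the order at all. We therefore compare it with the tests that share this protection up to a tolerance $\eps$. The ASN may still be evaluated in the i.i.d.\ model, which is a special case of ours.

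In Section \ref{s2} we prove that the saving found by Wang and Boukai is the best possible when little is known about the delays. In Section \ref{s3} we let each person report at a constant individual rate, which may be related to the outcome in any way. The report times then permit a polynomial improvement for many rate distributions, and our main result, Theorem \ref{thm3}, determines it under moment conditions. The optimal exponent of $N$ is one of
\[
\tfrac23,\quad \tfrac45,\quad \tfrac67,\quad \tfrac89,\quad \tfrac{10}{11},\quad\dots\quad\text{or}\quad 1,
\]
and it is a step function of $\theta$. Section \ref{s4} gives examples, Section \ref{s5} discusses the scope of the results, and Section \ref{s6} contains the technical lemmas.

The ideas closest to ours come from the estimation of population sizes. \citet{BM} estimate a population size from truncated exponential failure times, and \citet{Miller} studies such models with unequal rates. The difficulty behind Section \ref{s2} is known in cure models as insufficient follow-up \citep{MZ}. Moment bounds on an unseen mass go back to \citet{Harris} and \citet{Chao}. \citet{ML} developed a sequence of such bounds from Hankel matrices, an instance of the one-sided inference of \citet{Donoho}. \citet{RRSS} used moment matching to obtain polynomial lower bounds for estimating a support size. We borrow both the Hankel bounds and moment matching. In those species problems the moments are read from repeated captures. Here each person is recorded once, and the moments must be recovered from the shape of the reporting curve on a shrinking time interval. To our knowledge, the resulting optimal sample numbers and their constants are new.

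\section{The Sequential Detection Problem}\label{s2}

Fix $\theta_0\in(0,1)$ and nominal error probabilities $\alpha,\beta\in(0,1/2)$, and put $\theta_1=\theta_0(1+\delta)$. Let $N$ and $k$ be the sample size and critical value that \citet{WB} assign to this design. Limits are taken as $\delta\to0$. We use only the properties
\begin{equation}\label{design}
N\to\infty,\qquad \sqrt N(\theta_1-\theta_0)\to\Delta\in(0,\infty),\qquad k=N\theta_0+O(\sqrt N).
\end{equation}
The letter $C$ denotes a positive constant that does not depend on $\delta$ and may change from line to line.

Person $i$ has an outcome $X_i\sim\mathcal B(1,\theta)$, which is recorded at time $T_i$. The pairs $(X_i,T_i)$, $1\le i\le N$, are i.i.d. The distribution function of $T_i$ is $F$ given $X_i=1$ and $G$ given $X_i=0$. We write $P_{\theta,F,G}$ for the resulting law, and
\[
S=\sum_{i=1}^N X_i,\qquad S(t)=\sum_{i=1}^N X_i\ind[T_i\le t],\qquad R(t)=\sum_{i=1}^N\ind[T_i\le t].
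\]
The unknown $F$ and $G$ belong to one of three classes, $\Call\supset\Cdec\supset\Cmix$. The first consists of all continuous distributions on $(0,\infty)$, and the second of those with a non-increasing density. The third consists of the mixtures
\begin{equation}\label{mix}
F(t)=\int(1-e^{-\lambda t})\,Q(d\lambda),\qquad Q\text{ a probability measure on }(0,\infty).
\end{equation}
The exponential distribution with rate $\eta$ is denoted by $\mathcal E_\eta$.

The information $\mathcal F_t$ at time $t$ consists of the records $(i,X_i,T_i)$ with $T_i\le t$ and an independent randomization. A \emph{test} is a finite stopping time $\tau$ together with an $\mathcal F_\tau$-measurable decision $D\in\{0,1\}$, where $D=1$ rejects $H_0$. Its ASN is $E\,R(\tau)$. A test \emph{ignores the times} if it is an ordinary, possibly randomized, sequential test applied to the outcomes in their order of recording.

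The curtailed test $\Tcur$ is given by
\[
\tau^*=\inf\{t:S(t)=k+1\text{ or }R(t)=N\},\qquad D^*=\ind[S>k],
\]
and it uses $M^*=R(\tau^*)$ observations. Its power is the increasing function $\Pi(\theta)=P_\theta(S>k)$, whatever $F$ and $G$ may be. When $F=G$, the outcomes in their order of recording are i.i.d., and we recover the setting of \citet{WB}.

We call a test an \emph{$\eps$-competitor over $\mathcal C$} if, for all $F,G\in\mathcal C$,
\begin{equation}\label{comp}
\begin{aligned}
P_{\theta,F,G}(D=1)&\le\Pi(\theta_0)+\eps&&\text{for }\theta\le\theta_0,\\
P_{\theta,F,G}(D=1)&\ge\Pi(\theta_1)-\eps&&\text{for }\theta\ge\theta_1 .
\end{aligned}
\end{equation}
The tolerance $\eps\in(0,1)$ and the test may depend on $\delta$. By the Neyman--Pearson argument, a competitor rarely contradicts $\Tcur$.

\begin{lemma}\label{lem1}
There is a constant $C$ such that, for all small $\delta$, every $\eps$-competitor over $\mathcal C$, all $F,G\in\mathcal C$ and all $x\in(0,1]$,
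\[
P_{\theta_0,F,G}\big(D\ne D^*,\ |S-k|\ge x\sqrt N\big)\le C\eps/x .
\]
\end{lemma}

\begin{proof}
For the complete data, the likelihood ratio of $P_{\theta_1,F,G}$ to $P_{\theta_0,F,G}$ is $\Lambda=\Lambda_0e^{b(S-k)}$, where $b$ is the log odds ratio. Neither $b$ nor $\Lambda_0$ involves $F$ or $G$. By \eqref{design}, $b\asymp N^{-1/2}$ and $\log\Lambda_0=O(1)$. The variable $(\Lambda-\Lambda_0)(D^*-D)$ is non-negative, and by \eqref{comp} its mean under $P_{\theta_0,F,G}$ is at most $(1+\Lambda_0)\eps$. On the event in question it is at least $\Lambda_0(1-e^{-bx\sqrt N})\ge x/C$. Markov's inequality completes the proof.
\end{proof}

\subsection{Optimality of the Curtailed Test}

The next theorem gives two situations in which every competitor must wait for all but $o(\sqrt N)$ of the $k+1$ side effects required by $\Tcur$.

\begin{thm}\label{thm1}
Let $\eps\to0$, and let $(\tau,D)$ be $\eps$-competitors over $\mathcal C$. Fix $\theta\in(\theta_0,1)$ and $F,G\in\mathcal C$, and write $P=P_{\theta,F,G}$. Suppose that either
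\begin{enumerate}
\item[(i)] $\mathcal C$ is $\Call$ or $\Cdec$; or
\item[(ii)] $\mathcal C=\Cmix$, $F=G$, and the tests ignore the times.
\end{enumerate}
Then $P(S(\tau)\le k-x\sqrt N)\to0$ for every $x>0$. When $F=G$, it follows that $(M^*-R(\tau))^+=o_P(\sqrt N)$ and
\begin{equation}\label{saving}
\limsup_{\delta\to0}E\Big(\frac{N-R(\tau)}N\Big)\le1-\frac{\theta_0}\theta .
\end{equation}
\end{thm}

\begin{proof}
Fix $x\in(0,1]$ and a real $y$. Put $\vartheta=\theta_0+y/\sqrt N$, and let $t=t(y)$ be the smallest solution of $\theta F(t)=\vartheta$. Then $S(t)\sim\mathcal B(N,\vartheta)$. We first show that
\[
A_y=\big\{\tau\le t,\ D\ne\ind[S(t)>k],\ |S(t)-k|\ge x\sqrt N\big\}
\]
has probability tending to zero. To do so we construct $\tilde F,\tilde G\in\mathcal C$, depending on a rate $\eta$, such that $\tilde P=P_{\vartheta,\tilde F,\tilde G}$ satisfies
\begin{equation}\label{transfer}
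P(A_y)\le\liminf_{\eta\to0}\tilde P\big(D\ne D^*,\ |S-k|\ge x\sqrt N\big).
\end{equation}

In case (i), take
\[
\tilde F=\min(1,\theta F/\vartheta),\qquad (1-\vartheta)\tilde G=(1-\theta)G+(\theta-\vartheta)\mathcal E_\eta .
\]
Under $\tilde P$ we have $S=S(t)$. As $\eta\to0$, the restriction of $\tilde P$ to $\mathcal F_t$ tends to that of $P$ in total variation. Since $A_y\in\mathcal F_t$, this gives \eqref{transfer}.

In case (ii), take
\[
\tilde F=F,\qquad (1-\vartheta)\tilde G=(\vartheta/\theta)(1-\theta)F+(1-\vartheta/\theta)\mathcal E_\eta .
\]
As $\eta\to0$, the ordered outcomes under $\tilde P$ converge in law to a string made of an independent $\mathcal B(N,\vartheta/\theta)$ number of i.i.d.\ $\mathcal B(1,\theta)$ variables, followed by zeros. This is also the law under $P$ of the outcomes recorded by time $t$, padded with zeros. On $A_y$ the test stops before it reaches the padding, so \eqref{transfer} holds again.

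The likelihood ratio of $\tilde P$ to $P_{\theta_0,\tilde F,\tilde G}$ has second moment $[1+y^2/\{N\theta_0(1-\theta_0)\}]^N=O(1)$ under the latter law. Hence \eqref{transfer}, the Cauchy--Schwarz inequality and Lemma \ref{lem1} give $P(A_y)=O(\sqrt\eps)\to0$.

Now fix an integer $K$ and write $u_j=t(jx)$ for $|j|\le K$. Let $\Omega_K$ be the event that
\[
S(u_{-K})\le k-x\sqrt N,\qquad S(u_K)\ge k+x\sqrt N,\qquad \max_{-K<j\le K}\{S(u_j)-S(u_{j-1})\}\le2x\sqrt N .
\]
Chebyshev's inequality gives $\lim_{K\to\infty}\liminf_{\delta\to0}P(\Omega_K)=1$. Suppose that $\Omega_K$ occurs and that $S(\tau)\le k-3x\sqrt N$. Then $\tau<u_K$. If $D=0$, the event $A_{Kx}$ occurs. If $D=1$, the first $u_j\ge\tau$ satisfies $S(u_j)\le k-x\sqrt N$, and $A_{jx}$ occurs. The first assertion follows from a union bound, on letting $\delta\to0$ and then $K\to\infty$.

If $F=G$, the ordered outcomes are i.i.d. Thus $M^*/N\to\theta_0/\theta$ in probability, and the number of observations between the side effects numbered $\lfloor k-x\sqrt N\rfloor$ and $k+1$ is $(x/\theta+o_P(1))\sqrt N$. Since $x$ is arbitrary, $(M^*-R(\tau))^+=o_P(\sqrt N)$. Bounded convergence now gives \eqref{saving}.
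\end{proof}

\section{Detection under Mixed Exponential Delays}\label{s3}

We now work over $\Cmix$ and use the times. Under \eqref{mix}, the expected number of side effects recorded per person and per unit time is
\[
h(u)=\theta\int\lambda e^{-\lambda u}\,Q(d\lambda).
\]
The total mass of $h$ is $\theta$. When $Q$ has a finite second moment, the Cauchy--Schwarz inequality gives $\theta\ge h(0)^2/|h'(0)|$, an analogue of Chao's bound. So a stream of reports that decays too slowly is evidence against $H_0$, long before $k+1$ reports have arrived. Our test uses this inequality and its higher-order versions.

For an integer $m\ge1$ and a time $t>0$, put $r=2m-1$ and
\[
w(u)=\frac{(2r+1)!}{(r!)^2\,t^{2r+1}}\,u^r(t-u)^r,\qquad
\hat w(\lambda)=\int_0^tw(u)e^{-\lambda u}du,\qquad
B_m=\frac{(2r)!\,(2r+1)!}{(r!)^2}.
\]
The function $w$ is a probability density on $[0,t]$, and its derivatives of order less than $r$ vanish at both ends. Also $w^{(2r)}\equiv(-1)^rB_mt^{1-4m}$. Integration by parts therefore gives
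\begin{equation}\label{parts}
\int_0^tw^{(j)}(u)e^{-\lambda u}du=\lambda^j\hat w(\lambda)\quad(0\le j\le r),\qquad
\int_0^t\{w^{(r)}(u)\}^2du=B_mt^{1-4m}.
\end{equation}
The derivative $w^{(r)}$ is a multiple of a Legendre polynomial, the familiar minimum-variance kernel for an $r$th derivative \citep{GMM}. We also need
\begin{equation}\label{laplace}
(1+\lambda t/2)\,\hat w(\lambda)\le1 .
\end{equation}
To see this, put $z=\lambda t/2$. By symmetry, $\hat w(\lambda)=e^{-z}\int_0^tw(u)\cosh\{\lambda(u-t/2)\}du$. The two factors of the integrand are oppositely ordered, so $\hat w(\lambda)\le e^{-z}(\sinh z)/z$. Now \eqref{laplace} follows from $\sinh z\le z\cosh z$.

Write
\[
L=\log(1/\eps),\qquad t_n=(L/N)^{1/n}.
\]
We schedule a \emph{look} for each odd $n$ with $3\le n\le L$ and each integer $q\ge1$. The look $(n,q)$ uses
\[
m=\lfloor(n+1)/4\rfloor,\qquad t=q\,t_n/L,\qquad \ell=L+\log(2n^3q^2),
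\]
and takes place at time $t$. For $1\le j\le2m$, let $\bar Z_j$ and $V_j$ be the sample mean and the unbiased sample variance of
\[
Z_{ij}=X_i\,\ind[T_i\le t]\,w^{(j-1)}(T_i),\qquad 1\le i\le N .
\]
All of these variables are known at time $t$. With $b_j=\max_{[0,t]}|w^{(j-1)}|$, define the box
\begin{equation}\label{box}
\big\{(y_1,\dots,y_{2m}):|y_j-\bar Z_j|\le e_j\text{ for all }j\big\},\qquad
e_j=\sqrt{\frac{2V_j\ell}N}+\frac{14\,b_j\ell}{3(N-1)} .
\end{equation}
The look \emph{raises an alarm} if no point of the box makes the Hankel matrix
\begin{equation}\label{hankel}
(y_{i+j})_{i,j=0}^m,\qquad\text{with }y_0:=\theta_0-ty_1/2,
\end{equation}
positive semidefinite. The \emph{moment test} $\Tmom$ stops and rejects at the first alarm, if there is one by time $\tau^*$. Otherwise it follows $\Tcur$. It requires no knowledge of $\theta$, $F$ or $G$.

\begin{thm}\label{thm2}
Let $N\ge2$ and $0<\eps<1$. The test $\Tmom$ never stops later than $\Tcur$, and it rejects whenever $\Tcur$ does. For all $\theta\le\theta_0$, $F\in\Cmix$ and $G\in\Call$, it rejects with probability at most $\Pi(\theta)+\eps$. In particular, it is an $\eps$-competitor over $\Cmix$.
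\end{thm}

\begin{proof}
It suffices to bound the probability of an alarm when $\theta\le\theta_0$. Consider one look. By \eqref{parts},
\[
\mu_j:=EZ_{1j}=\theta\int\lambda^j\hat w\,dQ,\qquad 1\le j\le 2m.
\]
Let $p$ be a real polynomial of degree at most $m$. When $y_j=\mu_j$ for $1\le j\le2m$, the quadratic form of \eqref{hankel} at the coefficient vector of $p$ equals
\begin{equation}\label{form}
p(0)^2\Big\{\theta_0-\theta\int(1+\lambda t/2)\hat w\,dQ\Big\}+\theta\int p^2\hat w\,dQ .
\end{equation}
This is non-negative by \eqref{laplace}. An alarm therefore requires $|\bar Z_j-\mu_j|>e_j$ for some $j$.

We use Theorem 4 of \citet{MP}. For $N$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $V$, it states that the expectation exceeds the sample mean by more than $\sqrt{2V\ell/N}+7\ell/\{3(N-1)\}$ with probability at most $2e^{-\ell}$. Applying it to $(b_j\pm Z_{ij})/(2b_j)$ gives $P(|\bar Z_j-\mu_j|>e_j)\le4e^{-\ell}$. Since $2m\le n$, the probability of any alarm is at most
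\[
\sum_{n=3,5,\dots}\ \sum_{q\ge1}\frac{4n\eps}{2n^3q^2}=2\Big(\frac{\pi^2}8-1\Big)\frac{\pi^2}6\,\eps<\eps .\qedhere
\]
\end{proof}

\subsection{Asymptotic Properties}

For the rest of the paper we make the following assumptions.
\begin{itemize}
\item[(A1)] $\eps\to0$ and $L=O(\log N)$.
\item[(A2)] The true law $P=P_{\theta,F,G}$ has fixed $\theta\in(\theta_0,1)$ and fixed $F,G\in\Cmix$. The mixing distribution $Q$ of $F$ has all moments finite, and that of $G$ has a finite mean $g_0$.
\end{itemize}
Put
\[
s=1-\theta_0/\theta,\qquad c_j=\theta\int\lambda^jdQ,\qquad \rho=c_1+(1-\theta)g_0 .
\]
Thus $s$ is the limiting saving of \citet{WB}, and $\rho$ is the initial recording rate per person. The Christoffel function of $Q$ at the origin is
\[
\kappa_j=\min\Big\{\int p^2dQ:\ \deg p\le j,\ p(0)=1\Big\},\qquad 1=\kappa_0\ge\kappa_1\ge\cdots\ge0 .
\]
For $m\ge1$ with $s<\kappa_{m-1}$, define
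\begin{equation}\label{d}
d_m=\max\Big\{(\theta-\theta_0)p(0)^2-\theta\int p^2dQ:\ p\text{ monic of degree }m\Big\}.
\end{equation}
Lemma \ref{lem2} in Section \ref{s6} shows that the maximum exists, that $d_m>0$ if $\kappa_m<s$, and that $d_m=0$ if $\kappa_m=s$.

Let $ASN_{\rm mom}$ be the ASN of $\Tmom$ under $P$. Let $ASN_{\min}$ be the infimum of the ASN under $P$ over all $\eps$-competitors over $\Cmix$, including those tailored to $P$.

\begin{thm}\label{thm3}
Assume (A1) and (A2), and let $m$ be the smallest index with $\kappa_m\le s$.
\begin{enumerate}
\item[(a)] If $\kappa_m<s$, then with $n=4m-1$,
\[
ASN_{\min}\sim ASN_{\rm mom}\sim\rho\Big(\frac{2B_mc_1L}{d_m^2}\Big)^{1/n}N^{1-1/n}.
\]
\item[(b)] If $\kappa_m=s$, then with $n=4m+1$,
\[
ASN_{\min}\asymp ASN_{\rm mom}\asymp L^{1/n}N^{1-1/n}.
\]
\item[(c)] If there is no such $m$, then $ASN_{\min}$ and $ASN_{\rm mom}$ are both $N^{1-o(1)}$.
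\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm2}, $ASN_{\min}\le ASN_{\rm mom}\le N$. The remaining bounds rest on Lemmas \ref{lem2}--\ref{lem4} of Section \ref{s6}.

\emph{Lower bounds.} Let $t=\gamma t_n$ for a constant $\gamma>0$. By (A1), $tL\to0$ and $Nt\to\infty$, so $R(t)/(Nt)\to\rho$ in probability. Hence
\begin{equation}\label{lower}
P(\tau\le t)\to0\quad\text{implies}\quad E\,R(\tau)\ge(1-o(1))\,\rho\gamma Nt_n .
\end{equation}
To verify the premise for every sequence of competitors, we construct measures $\nu_\delta$ of mass $\theta_0$ whose reporting curves $h_0(u)=\int\lambda e^{-\lambda u}\nu_\delta(d\lambda)$ are close to $h$ on $[0,t]$, and apply Lemma \ref{lem3}.

First take any $m$ with $s<\kappa_{m-1}$, and let $r=2m-1$ and $n=4m-1$. The polynomial $\psi=d_mt^nw^{(r)}/B_m$ has degree $r$ and satisfies
\[
\psi^{(r)}\equiv(-1)^rd_m,\qquad \psi^{(j)}(0)=O(t^{r-j})\quad(j<r),\qquad \int_0^t\psi^2=d_m^2t^n/B_m .
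\]
By Lemma \ref{lem2}, for small $\delta$ there are $m$-point measures $\nu_\delta$ on $(0,\infty)$, of mass $\theta_0$ and with uniformly bounded atoms, such that
\[
\int\lambda^{j+1}d\nu_\delta=c_{j+1}+(-1)^j\psi^{(j)}(0)\quad(0\le j<r),\qquad \int\lambda^{2m}d\nu_\delta\to c_{2m}+d_m .
\]
The derivatives of $h_0-h-\psi$ of order less than $r$ then vanish at $0$, and its $r$th derivative tends to zero uniformly on $[0,t]$. Thus $h_0-h=\psi+o(t^r)$ uniformly on $[0,t]$, and
\[
\frac N{2c_1L}\int_0^t(h_0-h)^2\longrightarrow\frac{\gamma^nd_m^2}{2B_mc_1}.
\]
Lemma \ref{lem3} applies whenever this limit is less than $1$. With \eqref{lower}, this gives the lower bound in (a). In case (c) the argument applies to every $m$, with $\gamma$ small enough. Letting $m\to\infty$ after $\delta\to0$ proves (c).

In case (b), $d_m=0$, so the measure $\nu$ of Lemma \ref{lem2} has moments $c_1,\dots,c_{2m}$. Taking $\nu_\delta=\nu$ gives $|h_0(u)-h(u)|\le Cu^{2m}$ and $\int_0^t(h_0-h)^2\le Ct^{4m+1}$. Lemma \ref{lem3} now applies with $n=4m+1$ and $\gamma$ small enough, and \eqref{lower} gives the lower bound in (b).

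\emph{Upper bounds.} Let $\tau$ be the stopping time of $\Tmom$, and let $\gamma$ and $\bar t$ be as in Lemma \ref{lem4}. Integrating the bound of that lemma gives
\[
E(\tau\wedge\bar t)\le\gamma t_n+\frac C{Nt_n^{n-1}}=(\gamma+C/L)\,t_n,\qquad P(\tau>\bar t)\le C/N .
\]
The law of $T_1$ is a mixture of exponentials, so its hazard rate is non-increasing and never exceeds $\rho$. Consequently $R(t)-\rho Nt$ is a supermartingale. By optional stopping,
\[
ASN_{\rm mom}\le E\,R(\tau\wedge\bar t)+NP(\tau>\bar t)\le\rho(\gamma+C/L)Nt_n+C .
\]
This proves the upper bound in (b). In case (a), Lemma \ref{lem4} allows $\gamma$ to be arbitrarily close to $(2B_mc_1/d_m^2)^{1/n}$, which gives the stated constant.
\end{proof}

\begin{rem}
Case (c) cannot occur if $Q$ is determined by its moments among measures on the real line, for instance if $Q$ has a finite exponential moment. Indeed, in case (c) the functional $J$ in the proof of Lemma \ref{lem2} is positive on all non-zero squares. By Hamburger's theorem it is integration against a positive measure. Adding an atom of size $\theta-\theta_0$ at $0$ gives a measure that has the moments of $\theta Q$ but differs from it.
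\end{rem}

\section{Analysis of Some Delay Distributions}\label{s4}

In the following examples $F=G$. The outcomes are therefore i.i.d., and the ASN of $\Tcur$ is asymptotic to $N\theta_0/\theta$ in every case.

\medskip\noindent$\bullet$ \emph{A common rate.} Let $Q$ be a point mass, which we may place at $1$ by choosing the unit of time. Then $\kappa_1=0$, so $m=1$ for every $\theta>\theta_0$. Here $B_1=12$, $c_1=\theta$, $\rho=1$ and $d_1=\theta(\theta-\theta_0)/\theta_0$. Theorem \ref{thm3} gives
\[
ASN_{\min}\sim\left\{\frac{24\,\theta_0^2\,\log(1/\eps)}{\theta(\theta-\theta_0)^2}\right\}^{1/3}N^{2/3}.
\]

\medskip\noindent$\bullet$ \emph{Exponentially distributed rates.} Let $Q(d\lambda)=e^{-\lambda}d\lambda$, so that $F(t)=t/(1+t)$. The Laguerre polynomials are orthonormal for $Q$ and equal $1$ at the origin. Expanding $p$ in this basis gives $\kappa_j=1/(j+1)$. The exponent is thus $2/3$ when the relative risk $\theta/\theta_0$ exceeds $2$. It is $4/5$ when the relative risk equals $2$, it is $6/7$ between $3/2$ and $2$, and so on. If $\theta_0<1/2$, every odd $n\ge3$ occurs.

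\medskip\noindent$\bullet$ \emph{Lognormal rates.} Let $\log\lambda$ be standard normal under $Q$. Then $\int\lambda^{a+b}dQ=e^{a^2/2}e^{b^2/2}e^{ab}$. Writing $\kappa_j$ as a ratio of Gram determinants and using Vandermonde's formula, we get
\[
\kappa_j=\frac{\det(e^{ab})_{a,b=0}^j}{\det(e^{ab})_{a,b=1}^j}=\prod_{a=1}^j(1-e^{-a}).
\]
Hence $\kappa_1\approx0.632$, $\kappa_2\approx0.547$ and $\lim_j\kappa_j\approx0.504$. Case (c) therefore holds whenever $\theta_0<\theta\le2\theta_0$. Even when the risk is doubled, no competitor improves on $\Tcur$ by a power of $N$.

\medskip
Table \ref{t1} lists the exponents for the value $\theta_0=0.065$ used by \citet{WB}.

\begin{table}[ht]
\centering
\caption{The limit of $\log ASN_{\min}/\log N$ for $\theta_0=0.065$.}\label{t1}
\begin{tabular}{l|ccccc}
\hline
$\theta$&0.08&0.10&0.13&0.15&0.20\\
$s=1-\theta_0/\theta$&0.188&0.350&0.500&0.567&0.675\\
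\hline
Common rate&2/3&2/3&2/3&2/3&2/3\\
Exponentially distributed rates&18/19&6/7&4/5&2/3&2/3\\
Lognormal rates&1&1&1&6/7&2/3\\
\hline
\end{tabular}
\end{table}

\section{Summary and Discussion}\label{s5}

Among tests that retain its error probabilities under informative delays, the curtailed test achieves the largest limiting saving if the delays are arbitrary or merely have non-increasing densities. The same holds for mixed exponential delays if only the order of the outcomes is used. Once the times are used, Theorem \ref{thm3} determines the best exponent of $N$ in the mixed exponential model. The saving $1-\theta_0/\theta$ of Wang and Boukai still governs the answer, through its position among the numbers $\kappa_j$.

The error bound of Theorem \ref{thm2} holds for every $N\ge2$ and needs no moment condition. The optimality statements are asymptotic, with $\theta>\theta_0$, $F$ and $G$ fixed. They do not cover alternatives that approach $\theta_0$, and we have not tuned $\Tmom$ for cohorts of moderate size. We have not determined the constant in case (b) of Theorem \ref{thm3}, which concerns at most countably many $\theta$, nor the subpolynomial factor in case (c).

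\section{Additional Technical Results and Proofs}\label{s6}

We assume (A1) and (A2) throughout this section. The first lemma constructs the null distribution that is hardest to rule out. Its proof is the classical construction of Gaussian quadrature, applied to the moments of $\theta Q$ with the total mass lowered to $\theta_0$.

\begin{lemma}\label{lem2}
Let $m\ge1$ and $s<\kappa_{m-1}$. The maximum in \eqref{d} is attained, at a polynomial $p_*$. It is positive if $\kappa_m<s$ and zero if $\kappa_m=s$. There is a measure $\nu$ with exactly $m$ atoms, all in $(0,\infty)$, such that
\[
\int d\nu=\theta_0,\qquad \int\lambda^jd\nu=c_j\quad(1\le j<2m),\qquad \int\lambda^{2m}d\nu=c_{2m}+d_m .
\]
Every vector close enough to $(c_1,\dots,c_{2m-1})$ is the vector of the first $2m-1$ moments of an $m$-point measure on $(0,\infty)$ of mass $\theta_0$. Its atoms and weights can be chosen to tend to those of $\nu$ as the vector tends to $(c_1,\dots,c_{2m-1})$.
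\end{lemma}

\begin{proof}
Define $J(p)=\theta\int p\,dQ-(\theta-\theta_0)p(0)$. Then $J(1)=\theta_0$, $J(\lambda^j)=c_j$ for $j\ge1$, and
\[
J(p^2)=\theta\Big\{\int p^2dQ-s\,p(0)^2\Big\}.
\]
Since $\kappa_{m-1}>0$, the measure $Q$ is not concentrated on $m-1$ points. For every non-zero $p$ of degree less than $m$ it follows that
\begin{equation}\label{pd}
J(p^2)\ge\theta\Big(1-\frac s{\kappa_{m-1}}\Big)\int p^2dQ>0,\qquad J(\lambda p^2)=\theta\int\lambda p^2dQ>0 .
\end{equation}
Hence $J(p^2)$ has a minimizer $p_*$ among monic polynomials of degree $m$. It satisfies $J(p_*^2)=-d_m$, and $J(p_*p)=0$ whenever $\deg p<m$.

A minimizer $p$ in the definition of $\kappa_m$ has $J(p^2)=\theta(\kappa_m-s)$. If $\kappa_m\le s$, then $p$ has degree exactly $m$ by \eqref{pd}. Rescaling it to be monic shows that $d_m>0$ when $\kappa_m<s$. When $\kappa_m=s$, the functional $J$ is non-negative on all squares of polynomials of degree at most $m$, and the same rescaling gives $d_m=0$.

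The polynomial $p_*$ has $m$ distinct real zeros. Otherwise, let $p$ be the monic polynomial with simple zeros at the sign changes of $p_*$. Then $p_*p$ is non-negative on the line and has degree at most $2m-2$. It is thus a non-zero sum of squares of polynomials of degree less than $m$, and \eqref{pd} contradicts $J(p_*p)=0$.

Let $\lambda_1,\dots,\lambda_m$ be these zeros and $l_1,\dots,l_m$ their Lagrange polynomials. Let $\nu$ put weight $\omega_i=J(l_i)$ at $\lambda_i$. Division by $p_*$ shows that $J(p)=\int p\,d\nu$ whenever $\deg p<2m$. In particular $\omega_i=J(l_i^2)>0$ and $\omega_i\lambda_i=J(\lambda l_i^2)>0$. Taking $p=\lambda^{2m}-p_*^2$ gives $\int\lambda^{2m}d\nu=c_{2m}+d_m$.

Finally, the map $(\omega_i,\lambda_i)_{i\le m}\mapsto(\sum_i\omega_i\lambda_i^j)_{0\le j<2m}$ has a non-singular Jacobian at $\nu$, because a non-zero polynomial of degree less than $2m$ cannot have $m$ double zeros. The inverse function theorem gives the last two assertions.
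\end{proof}

The second lemma shows that a competitor cannot stop while some null reporting curve remains close to the true one.

\begin{lemma}\label{lem3}
Let $t=t(\delta)>0$ satisfy $tL\to0$. Let $\nu_\delta$ be measures on $(0,\infty)$ of mass $\theta_0$, and put $h_0(u)=\int\lambda e^{-\lambda u}\nu_\delta(d\lambda)$. Suppose that
\begin{equation}\label{close}
\sup_{[0,t]}|h_0-h|\to0,\qquad \limsup_{\delta\to0}\frac N{2c_1L}\int_0^t(h_0-h)^2<1 .
\end{equation}
Then $P(\tau\le t)\to0$ for every sequence of $\eps$-competitors over $\Cmix$.
\end{lemma}

\begin{proof}
Let $F_0$ have mixing distribution $\nu_\delta/\theta_0$, and define $G_0\in\Cmix$ by
\[
(1-\theta_0)G_0=(1-\theta)G+(\theta-\theta_0)\mathcal E_\eta,\qquad \eta=\eps/N .
\]
Write $P_0=P_{\theta_0,F_0,G_0}$. Let $\tilde P_0$ be the law on $\mathcal F_t$ obtained from $P_0$ by leaving unrecorded everyone who belongs to the component $\mathcal E_\eta$. On $\mathcal F_t$ the two laws differ in total variation by at most $N\eta t\le\eps$, for small $\delta$.

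\emph{Step 1: early stopping is rare under the null.} Under $P_0$ and given $\mathcal F_t$, we have $S-S(t)\sim\mathcal B(N-R(t),\vartheta_t)$, where $\vartheta_t=P_0(X_1=1\mid T_1>t)\to\theta_0$. Put
\[
\hat S=S(t)+(N-R(t))\vartheta_t,\qquad \Omega=\big\{R(t)\le N/2,\ |\hat S-N\theta_0|\le\sqrt N\big\}\in\mathcal F_t .
\]
On $\Omega$, each of the events $\{S\ge k+\sqrt N\}$ and $\{S\le k-\sqrt N\}$ has conditional probability at least $1/C$, by \eqref{design} and the Berry--Esseen theorem. On $\{\tau\le t\}$ the decision is known at time $t$, and one of these two events contradicts it. Lemma \ref{lem1} with $x=1$ gives $P_0(\{\tau\le t\}\cap\Omega)\le C\eps$, and therefore
\begin{equation}\label{rare}
\tilde P_0(\{\tau\le t\}\cap\Omega)\le C\eps .
\end{equation}

\emph{Step 2: $P(\Omega)\to1$.} The variable $\hat S$ is the sum of the i.i.d.\ terms $\vartheta_t+(X_i-\vartheta_t)\ind[T_i\le t]$, which have mean $\theta_0$ under $P_0$. By \eqref{close} and the Cauchy--Schwarz inequality, their mean under $P$ differs from $\theta_0$ by at most
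\[
\int_0^t|h_0-h|+\eta t\le C\sqrt{tL/N}+\eta t=o(N^{-1/2}).
\]
Their variance under $P$ is at most $P(T_1\le t)\le\rho t\to0$. Also $E\,R(t)\le\rho Nt=o(N)$. The inequalities of Chebyshev and Markov give $P(\Omega)\to1$.

\emph{Step 3: change of measure.} On $\mathcal F_t$, the likelihood ratio of $\tilde P_0$ to $P$ is $\prod_i(1+\xi_i)$, where
\[
\xi_i=\begin{cases}
\{h_0(T_i)-h(T_i)\}/h(T_i),&T_i\le t,\ X_i=1;\\
0,&T_i\le t,\ X_i=0;\\
-\int_0^t(h_0-h)\big/P(T_1>t),&T_i>t .
\end{cases}
\]
Under $P$ the $\xi_i$ are i.i.d.\ with mean zero. Since $h\to c_1>0$ uniformly on $[0,t]$, they tend to zero uniformly. The third case contributes $O(t)\int_0^t(h_0-h)^2$ to $E\xi_1^2$, so
\[
E\xi_1^2=\frac{1+o(1)}{c_1}\int_0^t(h_0-h)^2 .
\]
The log likelihood ratio thus has mean $-(\tfrac12+o(1))NE\xi_1^2$ and variance $O(L)$. By \eqref{close} and Chebyshev's inequality, there is a constant $a<1$ such that it exceeds $-aL$ with $P$-probability tending to one. Combining this with Step 2 and \eqref{rare},
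\[
P(\tau\le t)\le o(1)+e^{aL}C\eps=o(1)+C\eps^{1-a}\to0 .\qedhere
\]
\end{proof}

The last lemma bounds the stopping time of the moment test. With $m$ as in Theorem \ref{thm3}, put $d=d_m$ in case (a), and $d=\frac\theta2\int\lambda p_*^2\,dQ$ in case (b). In both cases $d>0$. In case (b) this holds because $\kappa_m=s>0$, so that $Q$ is not concentrated on the $m$ zeros of $p_*$.

\begin{lemma}\label{lem4}
In cases (a) and (b) of Theorem \ref{thm3}, let $\gamma>(2B_mc_1/d^2)^{1/n}$. There are constants $\bar t\in(0,1]$ and $C$ such that, for all small $\delta$, the stopping time of $\Tmom$ satisfies
\[
P(\tau>t)\le\frac C{Nt^n},\qquad \gamma t_n\le t\le\bar t .
\]
\end{lemma}

\begin{proof}
For small $\delta$ we have $n\le L$. The looks $(n,q)$ then use the order $m$ and are spaced $t_n/L=o(t_n)$ apart. It suffices to show that such a look, at a time $t\in[\gamma t_n,\bar t\,]$, fails to raise an alarm with probability at most $C/(Nt^n)$. For other $t$, apply this to the preceding look, with $\gamma$ slightly decreased.

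Put $\sigma=t^{(n+1-4m)/2}$, which equals $1$ in case (a) and $t$ in case (b). Write $p_*^2=\sum_{j=0}^{2m}a_j\lambda^j$, and let
\[
W(y)=a_0(\theta_0-ty_1/2)+\sum_{j=1}^{2m}a_jy_j .
\]
This is the quadratic form of \eqref{hankel} at the coefficient vector of $p_*$. It is affine in $y$, its coefficients are bounded, and the coefficient of $y_{2m}$ is $1$. The look raises an alarm if $W<0$ on the whole box \eqref{box}.

We first evaluate $W$ at the mean vector $\mu=(\mu_1,\dots,\mu_{2m})$. Since $w$ has mean $t/2$, we have $|\hat w(\lambda)-1+\lambda t/2|\le\lambda^2t^2/2$. The expression \eqref{form} is valid for every $\theta$, so the moment assumption gives
\begin{equation}\label{signal}
W(\mu)=-d_m-\frac{\theta t}2\int\lambda p_*^2\,dQ+O(t^2)=\sigma\{-d+O(t)\}.
\end{equation}

Next we bound the fluctuations. By scaling, $b_j\le Ct^{-j}$. Since $h\le c_1$,
\[
EZ_{1j}^2\le v_j:=c_1\int_0^t\{w^{(j-1)}\}^2\asymp t^{1-2j},\qquad EZ_{1j}^4\le Ct^{1-4j},
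\]
and $v_{2m}=c_1B_mt^{1-4m}$ by \eqref{parts}. Fix $\zeta>0$. As $V_j\le\sum_iZ_{ij}^2/(N-1)$, Chebyshev's inequality gives
\begin{gather*}
P\big(V_j>(1+\zeta)^2v_j\big)\le\frac C{Nt}\le\frac C{Nt^n},\\
P\big(|W(\bar Z)-W(\mu)|>\zeta\sigma\big)\le\frac{Ct^{1-4m}}{N\sigma^2}=\frac C{Nt^n}.
\end{gather*}
Suppose that none of these exceptional events occurs. We have $Nt^n=L(q/L)^n$ and $\ell=L+2\log L+2\log(q/L)+O(1)$. Hence $\ell/(Nt^n)\le\gamma^{-n}+o(1)$, uniformly in $q/L\ge\gamma$. Substitution in \eqref{box} yields
\[
e_{2m}\le\sigma\Big\{(1+\zeta)\sqrt{2B_mc_1\gamma^{-n}}+Ct+o(1)\Big\},\qquad e_j\le C\sigma t\quad(j<2m).
\]
Together with \eqref{signal}, this shows that every $y$ in the box satisfies
\[
W(y)/\sigma\le-d+(1+\zeta)\sqrt{2B_mc_1\gamma^{-n}}+\zeta+C\bar t+o(1).
\]
By assumption $\sqrt{2B_mc_1\gamma^{-n}}<d$. Choosing first $\zeta$ and then $\bar t$ small enough makes the right side negative for all small $\delta$, and the look raises an alarm.
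\end{proof}

\end{document}
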